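\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\se}{\mathrm{se}}

\title{\textbf{The Price of Selecting Time-Varying Effects in Longitudinal Models with Covariate-Independent Visit Times}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals for constant effects are usually computed after the same data have been used to decide which effects vary over time. We determine the asymptotic cost of that decision without assuming that it is correct. The setting has bounded, well-conditioned covariates, bounded clusters with sub-Gaussian errors, visit times whose distribution does not depend on the covariates, and a refit that retains all $p$ constant effects. There are $n$ observations and at most $s$ varying effects of spline dimension $q$, with $\log(ep)=o(q)$ and $(p+sq)\log^4n=o(n)$. Consider a coefficient with evenly spread least-squares weights and any family of $\exp\{O(n/(sq))\}$ candidate models that omit little variation. The largest absolute cluster-robust $t$-statistic over the family is asymptotically one half-normal variable plus an explicit Gaussian width. This gives the exact post-selection critical value. Under a nondegeneracy condition, with a small spline approximation error and at most $s/2$ truly varying effects, the unadjusted interval survives every choice of additional varying effects if and only if $s^2q\log(ep/s)=o(n)$. Far beyond this threshold its worst-case coverage tends to zero. Nevertheless, any rule that omits sufficiently little variation preserves nominal coverage for all but a vanishing fraction of the $p$ coefficients. For the TV-Select procedure, the results yield uniformly valid inference with polynomially many varying effects and without beta-min, irrepresentability, or undersmoothing conditions.
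\end{abstract}

\section{Introduction}\label{sec:1}

Repeated measurements make it possible to ask whether an association changes during follow-up. The varying-coefficient model of Hastie and Tibshirani (1993), adapted to longitudinal data by Hoover et al.\ (1998), is the usual tool. A typical analysis has two stages. The analyst first decides which coefficients need a curve. The chosen model is then refitted, and its constant effects are reported with the cluster-robust standard errors of Liang and Zeger (1986).

Existing theory concentrates on estimation and on getting the first stage right. Cheng et al.\ (2014) proved consistent structure identification after screening. Klopp and Pensky (2015) derived minimax estimation rates for a mixture of zero, constant, and varying effects, and Law and Ritov (2021) treated high-dimensional models with functional random effects. Lu et al.\ (2026) proposed TV-Select, which penalizes centered temporal deviations and leaves the constant effects unpenalized. They justify cluster-robust intervals through exact recovery of the structure. Their theorem assumes a bounded number of varying effects, irrepresentability, beta-min conditions, and undersmoothing, and they point out that it says nothing about incorrectly selected models.

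This gap matters because weak variation is often missed, and because analysts modify the output of an algorithm in ways that cannot be written down. Leeb and P\"otscher (2005) showed that arguments based on exact recovery generally fail to hold uniformly. Berk et al.\ (2013) therefore proposed a critical value that protects against every selection rule, and Bachoc et al.\ (2020) extended it beyond Gaussian regression. That critical value is a quantile of a maximum over all candidate models, and the resulting intervals cover model-dependent projection coefficients.

Two lines of work are closest to the present paper. Bachoc et al.\ (2018) bounded the post-selection critical value for nearly orthogonal designs with homoscedastic Gaussian errors. Their bound involves an isometry constant multiplied by the square root of the logarithm of the number of models, and they gave lower bounds for particular designs. The noise term in Theorem~\ref{thm:1} below arises by the same mechanism; see also Russo and Zou (2020). In randomized experiments, orthogonality by design makes regression adjustment insensitive to the working model (Lin, 2013; Lei and Ding, 2021). Bloniarz et al.\ (2016) used this fact after the Lasso, with sparsity below $\sqrt n$ up to a logarithm. Wager et al.\ (2016) removed that restriction by cross-estimation, which requires an algorithm that can be rerun on subsamples.

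Visit times can play the role of randomization. If their distribution does not depend on the covariates, every centered deviation is orthogonal in expectation to every constant effect, even when the covariates are correlated. We determine what selection can extract from the remaining chance imbalance. The results assume bounded, well-conditioned covariates, bounded clusters, sub-Gaussian errors, and the growth conditions in the abstract. Statements about a single coefficient also require its least-squares weights to be evenly spread.

First, consider a family of $\exp\{O(n/(sq))\}$ models that omit little variation. The attainable $t$-statistics have endpoints $T^{or}\pm\Delta_n+o_p(1)$, where $T^{or}$ is asymptotically standard normal and $\Delta_n$ is deterministic. The exact correction is therefore additive. Second, when the design is nondegenerate and the search runs over sufficiently many enlargements of the true varying set, the correction is unnecessary exactly when $s^2q\log(ep/s)=o(n)$. For $q\asymp n^{1/5}$ this permits a selected spline dimension close to $n^{3/5}$. Third, a search that invalidates one interval cannot invalidate a positive fraction of them, provided that it omits sufficiently little variation. There are only $2^p$ structures, so the search has at most one bit to spend on each constant effect.

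Section~\ref{sec:2} defines the model and the intervals. Section~\ref{sec:3} states the results and applies them to TV-Select. Section~\ref{sec:4} works out two examples, and Section~\ref{sec:5} concludes. The proofs are in the appendix.

\section{Methodology}\label{sec:2}

\subsection{Longitudinal Model}

Subject $i=1,\dots,N$ is seen at times $t_i=(t_{i1},\dots,t_{in_i})$, and $n=\sum_in_i$. We use the decomposition of Lu et al.\ (2026),
\begin{equation}\label{eq:model}
y_{ij}=\beta_0+\sum_{k=1}^px_{ijk}\{\mu_k+g_k(t_{ij})\}+\varepsilon_{ij},
\qquad \int g_k\,d\nu=0,
\end{equation}
where $\nu$ is the distribution of a visit time and $g_k\in L_2(\nu)$. The varying set is $S=\{k:g_k\ne0\}$. The target $\mu_l$ is the effect of covariate $l$ when $l\notin S$ and its time average otherwise. It does not depend on the model that is fitted.

Let $X$ be the $n\times p$ covariate matrix, $\bar X=[\mathbf 1,X]$, $\Sigma=X^\top X/n$, and $\bar\Sigma=\bar X^\top\bar X/n$. The rows of $X$ and $\bar X$ are $x_{ij}^\top$ and $\bar x_{ij}^\top$, and $e_l\in\R^{p+1}$ is the coordinate vector of $\mu_l$.

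\subsection{Spline Approximation}

Let $\phi(t)\in\R^q$ be a basis with
\[
\int\phi\,d\nu=0,\qquad\int\phi\phi^\top d\nu=I_q .
\]
For uniform $\nu$, the normalized effective spline basis of Lu et al.\ (2026) is an example. Let $Z_k$ have rows $x_{ijk}\phi(t_{ij})^\top$, let $Z=[Z_1,\dots,Z_p]$, and let $Z_A$ contain the blocks indexed by $A\subset\{1,\dots,p\}$. Put $\theta_k^*=\int g_k\phi\,d\nu$ and
\begin{equation}\label{eq:ab}
a_A^2=\sum_{k\notin A}\|\theta_k^*\|_2^2,\qquad
b^2=\sum_{k=1}^p\|g_k-\phi^\top\theta_k^*\|_{L_2(\nu)}^2 .
\end{equation}
Thus $a_A$ measures the variation omitted by $A$, and $b$ is the spline approximation error.

\subsection{Selection and Refitting}

Let $\cA$ be a nonempty deterministic family of subsets of $\{1,\dots,p\}$, each of size at most $s$. The spline dimension of the fit and the size of the search are measured by
\[
d=sq,\qquad H=1+\log|\cA|\le1+s\log(ep/s).
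\]
A \emph{selection rule} is any random element $\hat A$ of $\cA$. It may depend on all of the data and on external randomness.

For $A\in\cA$, regress $y$ on $D_A=[\bar X,Z_A]$ by least squares. This is the classification refit of Lu et al.\ (2026). Denote the estimate of $\mu_l$ by $\hat\mu_l(A)$ and the residual vector of subject $i$ by $\hat\varepsilon_{A,i}$. Under the assumptions below, all the matrices $D_A$ have full rank with probability tending to one. The estimates may be defined arbitrarily otherwise.

\subsection{Post-selection Inference}

Let $\se_l(A)^2$ be the diagonal entry for $\mu_l$ of the sandwich matrix
\[
(D_A^\top D_A)^{-1}\Big(\sum_{i=1}^ND_{A,i}^\top\hat\varepsilon_{A,i}\hat\varepsilon_{A,i}^\top D_{A,i}\Big)(D_A^\top D_A)^{-1},
\]
where a subscript $i$ selects the rows of subject $i$. Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$. The unadjusted statistic and interval are
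\[
T_l(A)=\frac{\hat\mu_l(A)-\mu_l}{\se_l(A)},\qquad
I_l(A)=\big[\hat\mu_l(A)\pm z\,\se_l(A)\big].
\]

We compare them with an oracle that knows every curve $g_k$, subtracts its contribution from $y$, and regresses the result on $\bar X$. With $w^{(l)}=\bar X\bar\Sigma^{-1}e_l/\sqrt n$, the oracle estimate satisfies $\sqrt n(\hat\mu_l^{or}-\mu_l)=w^{(l)\top}\varepsilon$. Define
\[
\sigma_l^2=\operatorname{Var}(w^{(l)\top}\varepsilon),\qquad
T_l^{or}=\frac{w^{(l)\top}\varepsilon}{\sigma_l},\qquad
(\se_l^{or})^2=\frac1n\sum_{i=1}^N(w_i^{(l)\top}\varepsilon_i)^2 .
\]

\section{Asymptotic Properties}\label{sec:3}

Limits are taken as $N\to\infty$. Everything except $\alpha$ and the constant $K\ge1$ below may change with $N$, so the conclusions hold uniformly over classes on which the conditions hold uniformly. Put
\[
L=\log^4n,\qquad\rho=\sqrt{Ld/n}+Lp/n .
\]
For quantities indexed by models, $U_A\lesssim_pV_A$ means that for every $\eta>0$ there is a constant $C$ such that $\Pr(U_A\le CV_A\text{ for all }A)\ge1-\eta$ for all large $N$.

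\subsection{Assumptions}

\begin{assumption}[Covariates]\label{a:1}
The covariates and cluster sizes are deterministic, $n_i\le K$, $|x_{ijk}|\le K$, and the eigenvalues of $\bar\Sigma$ lie in $[K^{-1},K]$.
\end{assumption}

\begin{assumption}[Covariate-independent visit times]\label{a:2}
Every $t_{ij}$ has marginal distribution $\nu$, and $\sup_t\|\phi(t)\|_2^2\le Kq$.
\end{assumption}

\begin{assumption}[Independent subjects and clustered errors]\label{a:3}
The pairs $(t_i,\varepsilon_i)$ are independent across subjects. For all $v$,
\[
\E\{\exp(v^\top\varepsilon_i)\mid t_i\}\le\exp(K\|v\|_2^2),
\]
and $R_i=\operatorname{Var}(\varepsilon_i\mid t_i)\succeq K^{-1}I$.
\end{assumption}

\begin{assumption}[Growth]\label{a:4}
We have $\max(1,|S|)\le s\le p$, $\log(ep)=o(q)$, and $L(p+d)=o(n)$.
\end{assumption}

\begin{assumption}[Evenly spread weights]\label{a:5}
The deterministic target set $J\subset\{1,\dots,p\}$ satisfies
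\[
\max_{i,j}\frac1{|J|}\sum_{l\in J}(\bar x_{ij}^\top\bar\Sigma^{-1}e_l)^2\le K .
\]
\end{assumption}

\begin{remark}[Scope of the conditions]
Random covariates are handled by conditioning. Times and errors may be dependent within a subject, and $R_i$ may depend on the covariates and on $t_i$. With baseline covariates the visits can be relabeled at random, so Assumption~\ref{a:2} only requires a randomly chosen visit of each subject to have distribution $\nu$. It generally fails under dropout or drifting covariate distributions, which Lu et al.\ (2026) do not exclude. The bound on $\phi$ holds for splines with quasi-uniform knots when $\nu$ has a density bounded above and below. After enlarging $K$, Assumption~\ref{a:5} follows from Assumption~\ref{a:1} if $J=\{1,\dots,p\}$ or if the vectors $\bar\Sigma^{-1}e_l$, $l\in J$, have bounded $\ell_1$ norms. The $\mu_k$ are unrestricted.
\end{remark}

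\subsection{Main Results}

For a single coefficient, misspecification enters through
\begin{equation}\label{eq:EA}
\mathcal E_A=Ha_A^2+(1+d\rho^2)(a_A^2+b^2).
\end{equation}

\begin{theorem}[Comparison with the oracle, uniformly over models]\label{thm:1}
Suppose Assumptions~\ref{a:1}--\ref{a:5} hold.

\emph{(a)} If $J=\{l\}$, then
\begin{align*}
n\{\hat\mu_l(A)-\hat\mu_l^{or}\}^2&\lesssim_p\frac{Hd}n+\mathcal E_A,\\
n\{\se_l(A)-\se_l^{or}\}^2&\lesssim_p\frac{p+d}n+\frac dn\cdot\frac{Hd}n+\mathcal E_A .
\end{align*}

\emph{(b)} For general $J$, put $\mathcal B_A=L\{(|J|+H)d/n+(|J|+d)(a_A^2+b^2)\}$. Then
\[
n\sum_{l\in J}\{\hat\mu_l(A)-\hat\mu_l^{or}\}^2\lesssim_p\mathcal B_A,\qquad
n\sum_{l\in J}\{\se_l(A)-\se_l^{or}\}^2\lesssim_p\mathcal B_A+\frac{|J|p}n .
\]
\end{theorem}

The leading term in (a) is $H(d/n+a_A^2)$, the size of the search multiplied by the prediction error of the model. A direct use of the Cauchy--Schwarz inequality would give $d$ in place of $H$ and would require $d=o(\sqrt n)$. The gain arises because one selection decision brings in $q$ columns.

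\begin{corollary}[Validity without correct selection]\label{cor:1}
Suppose Assumptions~\ref{a:1}--\ref{a:5} hold with $J=\{l\}$, and $Hd=o(n)$. Every selection rule with $\mathcal E_{\hat A}=o_p(1)$ satisfies
\[
T_l(\hat A)\xrightarrow{d}N(0,1),\qquad\sqrt n\,\se_l(\hat A)/\sigma_l\xrightarrow{p}1 .
\]
\end{corollary}

The rule may miss weak variation and may add spurious varying effects on purpose. The next theorem describes the critical scale $Hd\asymp n$. Fix $l$, write $w=w^{(l)}$, and let $R$ be block diagonal with blocks $R_i$. Define the $pq\times pq$ matrices
\[
G=\Sigma\otimes I_q,\qquad\Psi=\E(Z^\top RZ)/n,\qquad V=\E(Z^\top ww^\top Z).
\]
Let $G_A^-$ equal $G_{AA}^{-1}$ on the blocks in $A$ and zero elsewhere. For a $pq\times pq$ matrix $\Gamma$ of independent standard normal variables, set
\begin{equation}\label{eq:Delta}
\mathbb G_A=\frac{\tr(\Psi^{1/2}G_A^-V^{1/2}\Gamma)}{\sqrt n},\qquad
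\Delta_n=\frac1{\sigma_l}\E\max_{A\in\cA}\mathbb G_A .
\end{equation}

\begin{theorem}[Exact price of selection]\label{thm:2}
Suppose Assumptions~\ref{a:1}--\ref{a:5} hold with $J=\{l\}$, $Hd=O(n)$, and $\max_{A\in\cA}\mathcal E_A\to0$. Then $\Delta_n=O(\sqrt{Hd/n})$, $T_l^{or}\xrightarrow{d}N(0,1)$, and
\begin{equation}\label{eq:ends}
\max_{A\in\cA}T_l(A)=T_l^{or}+\Delta_n+o_p(1),\qquad
\min_{A\in\cA}T_l(A)=T_l^{or}-\Delta_n+o_p(1).
\end{equation}
Consequently, uniformly in $c\ge0$,
\begin{equation}\label{eq:cover}
\inf_{\hat A}\Pr\{|T_l(\hat A)|\le c\}=\{2\Phi(c-\Delta_n)-1\}_++o(1),
\end{equation}
where the infimum is over all selection rules with values in $\cA$.
\end{theorem}

The smallest critical value that protects against every rule is thus $z+\Delta_n+o(1)$. The infimum is attained by the analyst who tests a true null value of $\mu_l$ and reports the most significant model. Although the maximum may run over a very large family, its only limiting randomness is that of the oracle statistic. The error distribution enters $\Delta_n$ only through the matrices $R_i$.

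\begin{corollary}[Sharp threshold]\label{cor:2}
Suppose Assumptions~\ref{a:1}--\ref{a:5} hold with $J=\{l\}$, $|S|\le s/2$, and $(1+d\rho^2)b^2\to0$. Suppose also that
\begin{equation}\label{eq:nondeg}
\lambda_{\min}(V_{BB})\ge K^{-1}\quad\text{for every nonempty set $B$ of at most $2s$ blocks}.
\end{equation}
Let $\cA=\{A\supset S:|A|\le s\}$ and $\tau_n=s^2q\log(ep/s)/n$. Then
\[
\inf_{\hat A}\Pr\{\mu_l\in I_l(\hat A)\}\to1-\alpha
\quad\text{if and only if}\quad\tau_n\to0 .
\]
If $\tau_n\to\infty$, the infimum tends to zero.
\end{corollary}

Both directions hold for every design, coefficient sequence, and error distribution satisfying the assumptions. If the visits of a subject are independent, then $V=(\sum_{i,j}w_{ij}^2x_{ij}x_{ij}^\top)\otimes I_q$. In that case \eqref{eq:nondeg} is a sparse eigenvalue condition on a weighted covariate Gram matrix.

\begin{theorem}[Coverage of almost all coefficients]\label{thm:3}
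Suppose Assumptions~\ref{a:1}--\ref{a:5} hold and $LHd=o(n|J|)$. Every selection rule with
\begin{equation}\label{eq:avgcond}
L(1+d/|J|)(a_{\hat A}^2+b^2)=o_p(1)
\end{equation}
satisfies
\begin{equation}\label{eq:avg}
\frac1{|J|}\sum_{l\in J}\big|\Pr\{\mu_l\in I_l(\hat A)\}-(1-\alpha)\big|\longrightarrow0 .
\end{equation}
For $J=\{1,\dots,p\}$, both Assumption~\ref{a:5} and the condition $LHd=o(n|J|)$ may be dropped.
\end{theorem}

For the full set of constant effects, the size of the search is therefore unrestricted. The only dimension requirement is Assumption~\ref{a:4}, whose last condition is, up to logarithms, that the fitted model have fewer columns than observations.

It remains to verify the conditions on $\hat A$ for a specific procedure. Given $\Omega\succeq0$ and $\lambda_2\ge0$, TV-Select minimizes
\begin{equation}\label{eq:tv}
\frac1{2n}\|y-\bar X\gamma-Z\theta\|_2^2+\sum_{k=1}^p\big(\lambda_1\|\theta_k\|_2+\lambda_2\theta_k^\top\Omega\theta_k\big)
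\end{equation}
over $(\gamma,\theta)$ and selects $\hat S=\{k:\hat\theta_k\ne0\}$.

\begin{corollary}[Uniform inference after TV-Select]\label{cor:3}
Suppose Assumptions~\ref{a:1}--\ref{a:3} hold, $Lp=o(n)$, and $\max(1,|S|)\le s_0\le p$. For a fixed $r\ge1$, let $q\asymp n^{1/(2r+1)}$ and assume $\|g_k-\phi^\top\theta_k^*\|_{L_2(\nu)}\le Kq^{-r}$ for all $k$. Let $\lambda_1=A_n\sqrt{q/n}$, where $A_n\to\infty$ and $A_n^2\le\log n$, and assume $\max_k2\lambda_2\|\Omega\theta_k^*\|_2\le\lambda_1/4$. Let $\hat A$ consist of $\hat S$ and at most $Ks_0$ further indices chosen in any way.

\emph{(a)} If Assumption~\ref{a:5} holds for $\{l\}$, $p^2q\le n^2$, and $s_0^2q\log^9n=o(n)$, then the conclusions of Corollary~\ref{cor:1} hold.

\emph{(b)} If $(1+s_0q/p)s_0q\log^5n=o(n)$, then \eqref{eq:avg} holds for $J=\{1,\dots,p\}$.
\end{corollary}

The tuning conditions are of the form used by Lu et al.\ (2026), and $q$ has the order appropriate for estimating the curves. No beta-min, irrepresentability, or undersmoothing condition appears. For $r=2$, part (a) allows $s_0$ up to $n^{2/5}$ apart from logarithms.

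\section{Examples}\label{sec:4}

\subsection{An Orthogonal Design}

Let each subject have $n_0$ independent visits and baseline covariates equal to $\pm1$, with $\bar\Sigma=I$. Let the errors have constant variance $\sigma^2$ and a fixed exchangeable correlation $\varrho\in[0,1)$. Suppose that no effect varies and that $\cA$ contains all sets of size at most $s$. Then $G=V=I$, $\Psi=\sigma^2I$, and $\sigma_l^2=\sigma^2\{1+(n_0-1)\varrho\}$. Hence
\[
\Delta_n=\sqrt{\frac q{n\{1+(n_0-1)\varrho\}}}\ \E\max_{|A|\le s}\sum_{k\in A}\xi_k ,
\]
where the $\xi_k$ are independent standard normal variables. The expectation is $\{1+o(1)\}s\sqrt{2\log(p/s)}$ if $s=o(p)$, and it is $p/\sqrt{2\pi}$ if $s=p$.

Take $s=p$ and $\varrho=0$, subject to Assumption~\ref{a:4}. If $p\sqrt{q/n}\to c$, the worst-case coverage tends to $\{2\Phi(z-c/\sqrt{2\pi})-1\}_+$. For a 95\% interval it reaches zero at $c\approx4.91$. If $p\asymp n^{3/5}$ and $q\asymp n^{1/5}$, any one prespecified interval can be made to fail with probability tending to one. Yet every rule satisfies \eqref{eq:avg} for $J=\{1,\dots,p\}$.

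\subsection{Covariate-Dependent Visits}

Assumption~\ref{a:2} cannot simply be removed. Take $p=2$, one visit per subject, $\pm1$ covariates with $\bar\Sigma=I$, and standard normal errors. Put $\psi(t)=\sqrt3(2t-1)$ and give $t_{i1}$ the density $1+x_{i11}x_{i12}\psi(t)/2$ on $[0,1]$. The pooled visit distribution is uniform. Let $g_1=0$ and $g_2=n^{-1/3}\psi$, use cubic splines with $q\asymp n^{1/5}$, and take $\cA=\{\emptyset\}$. Then $\mathcal E_\emptyset\to0$, but
\[
\hat\mu_1(\emptyset)-\mu_1=\tfrac12n^{-1/3}+O_p(n^{-1/2}),\qquad\se_1(\emptyset)=O_p(n^{-1/2}).
\]
The coverage tends to zero.

\section{Conclusion}\label{sec:5}

Under covariate-independent visit times and the other stated conditions, inference on constant effects does not require recovery of the varying set. Among models that omit little variation, a search at or below the critical scale can shift a $t$-statistic by the deterministic amount $\Delta_n$ and no more. For nondegenerate designs, an unrestricted search over enlargements of the true set becomes harmful at $s^2q\log(ep/s)\asymp n$. Even beyond that point, only a vanishing fraction of all the intervals is affected.

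The refit must retain every constant effect. Deleting covariates classified as zero is a different kind of selection, to which the objections of Leeb and P\"otscher (2005) still apply. Confidence bands for the curves, estimation of $\Delta_n$ when the error covariances are unknown, and weighted refits for covariate-dependent visits are not treated here.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Bachoc, F., Blanchard, G. and Neuvial, P. (2018). On the post selection inference constant under restricted isometry properties. \emph{Electronic Journal of Statistics} 12, 3736--3757.

Bachoc, F., Preinerstorfer, D. and Steinberger, L. (2020). Uniformly valid confidence intervals post-model-selection. \emph{Annals of Statistics} 48, 440--463.

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. \emph{Annals of Statistics} 41, 802--837.

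Bloniarz, A., Liu, H., Zhang, C.-H., Sekhon, J. S. and Yu, B. (2016). Lasso adjustments of treatment effect estimates in randomized experiments. \emph{Proceedings of the National Academy of Sciences} 113, 7383--7390.

Chatterjee, S. (2005). An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.

Cheng, M.-Y., Honda, T., Li, J. and Peng, H. (2014). Nonparametric independence screening and structure identification for ultra-high dimensional longitudinal data. \emph{Annals of Statistics} 42, 1819--1849.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Annals of Statistics} 41, 2786--2819.

Hastie, T. and Tibshirani, R. (1993). Varying-coefficient models. \emph{Journal of the Royal Statistical Society B} 55, 757--796.

Hoover, D. R., Rice, J. A., Wu, C. O. and Yang, L.-P. (1998). Nonparametric smoothing estimates of time-varying coefficient models with longitudinal data. \emph{Biometrika} 85, 809--822.

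Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electronic Communications in Probability} 17, no.\ 52.

Klopp, O. and Pensky, M. (2015). Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. \emph{Annals of Statistics} 43, 1273--1299.

Law, M. and Ritov, Y. (2021). High-dimensional varying coefficient models with functional random effects. arXiv:2110.06426.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Leeb, H. and P\"otscher, B. M. (2005). Model selection and inference: facts and fiction. \emph{Econometric Theory} 21, 21--59.

Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. \emph{Biometrika} 108, 815--828.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} 73, 13--22.

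Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. \emph{Annals of Applied Statistics} 7, 295--318.

Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. \emph{Annals of Statistics} 39, 2164--2204.

Lu, Y., Zhang, T., Wang, Y. and Ran, M. (2026). Group-sparse smoothing for longitudinal models with time-varying coefficients. arXiv:2603.07656.

Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. \emph{Communications on Pure and Applied Mathematics} 61, 1025--1045.

Russo, D. and Zou, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. \emph{IEEE Transactions on Information Theory} 66, 302--323.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

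Wager, S., Du, W., Taylor, J. and Tibshirani, R. J. (2016). High-dimensional regression adjustments in randomized experiments. \emph{Proceedings of the National Academy of Sciences} 113, 12673--12678.

\endgroup

\appendix
\section*{Proofs}

\subsection*{Notation and standard inequalities}

Positive constants $c$ and $C$ may change from line to line and do not depend on $N$. Unmarked norms are Euclidean or operator norms. The letter $B$ ranges over sets of at most $2s$ blocks. By Assumption~\ref{a:4}, the logarithm of the number of such sets is $o(d)$, and also $H=o(d)$ and $\rho\to0$. The rows of $Z$ belonging to subject $i$ form the matrix $Z_{(i)}$, and $t$ denotes all the visit times.

Let $P$ project onto the column space of $\bar X$, and put $M=I-P$ and $\hat G=Z^\top MZ/n$. Assumptions~\ref{a:1} and~\ref{a:2} give
\[
\E Z=0,\qquad\E(Z^\top Z)/n=G,\qquad K^{-1}I\preceq G\preceq KI .
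\]
Every diagonal entry of $P$ is at most $Cp/n$, and every row of $Z_k$ has squared norm at most $Cq$. With $\gamma_0=(\beta_0,\mu^\top)^\top$, model \eqref{eq:model} reads
\[
y=\bar X\gamma_0+Z\theta^*+\mathbf r+\varepsilon,\qquad
r_{ij}=\sum_kx_{ijk}(g_k-\phi^\top\theta_k^*)(t_{ij}).
\]
Here $\E r_{ij}=0$, $\E\{r_{ij}\phi(t_{ij})\}=0$, and $\E\|\mathbf r\|^2\le Knb^2$.

Put $m=|J|$ and let $W$ have columns $w^{(l)}$, $l\in J$. Then $\|W\|\le C$, and each row of $W$ has squared norm at most $Km/n$. Define the deterministic vector $\delta_A=\theta^*-G_A^-G\theta^*$. It is supported on $A\cup S$. Since $I-G_A^-G$ annihilates vectors supported on $A$,
\begin{equation}\label{eq:delta}
\|\delta_A\|\le Ca_A,\qquad(G\delta_A)_A=0 .
\end{equation}

If $\E\exp(v^\top\xi)\le\exp(\sigma^2\|v\|^2/2)$ for all $v$, the inequality of Hsu et al.\ (2012) implies
\[
\Pr\{\|F\xi\|^2>\sigma^2(2\|F\|_F^2+3x\|F\|^2)\}\le e^{-x}
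\]
for every fixed matrix $F$ and $x>0$. A union bound gives
\begin{equation}\label{eq:max}
\E\max_{h\le h_0}\|F_h\xi\|^2\le C\sigma^2\Big\{\max_h\|F_h\|_F^2+\log(2h_0)\max_h\|F_h\|^2\Big\}.
\end{equation}
This applies to $\xi=\varepsilon$ conditionally on $t$. Now let the vectors $\xi_{ih}$ be centered and independent across $i$, and let $\Xi_h$ have columns $\xi_{1h},\dots,\xi_{Nh}$. Symmetrization and \eqref{eq:max} for random signs give
\begin{equation}\label{eq:sym}
\E\max_{h\le h_0}\Big\|\sum_i\xi_{ih}\Big\|^2\le C\,\E\Big\{\max_h\|\Xi_h\|_F^2+\log(2h_0)\max_h\|\Xi_h\|^2\Big\}.
\end{equation}

We also use three Gaussian inequalities. The first two are in Ledoux and Talagrand (1991, Chapter~3), and the third is due to Chatterjee (2005).
\begin{itemize}
\item[(G1)] For a seminorm $\|\cdot\|_*$ and a standard normal vector $g$, the $\eta$-covering number of the Euclidean unit ball has logarithm at most $C(\E\|g\|_*)^2/\eta^2$.
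\item[(G2)] If a centered Gaussian vector $U\in\R^{h_0}$ satisfies $\E(U_h-U_{h'})^2\ge\eta^2$ for $h\ne h'$, then $\E\max_hU_h\ge c\eta\sqrt{\log h_0}$.
\item[(G3)] If the covariance matrices of centered Gaussian vectors $U,U'\in\R^{h_0}$ differ entrywise by at most $\eta$, then $|\E\max_hU_h-\E\max_hU_h'|\le2\sqrt{\eta\log h_0}$.
\end{itemize}

\subsection*{Auxiliary Lemmas}

The first lemma adapts the chaining argument of Rudelson and Vershynin (2008) to blocks and clusters.

\begin{lemma}[Uniform Gram concentration]\label{lem:1}
Suppose Assumption~\ref{a:4} holds and $0\le m'\le p+1$. Let $Q_1,\dots,Q_N$ be independent random matrices with at most $K$ rows each. Suppose every row has the form $(v_0,v_1,\dots,v_p)\in\R^{m'}\times(\R^q)^p$, with $\|v_0\|^2\le Cm'$ and $\|v_k\|^2\le Cq$ for $k\ge1$. Suppose also that $\|\sum_i\E Q_i^\top Q_i\|\le Cn$. Let $\mathcal T$ consist of the vectors $\vartheta=(u,\theta)$ such that $\|u\|\le1$, $\|\theta\|\le1$, and $\theta$ has at most $2s$ nonzero blocks. Then
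\[
\E\sup_{\vartheta\in\mathcal T}\Big|\frac1n\sum_i\big(\|Q_i\vartheta\|^2-\E\|Q_i\vartheta\|^2\big)\Big|\le C\sqrt{\frac{L(m'+d)}n}.
\]
\end{lemma}

\begin{proof}
Symmetrize with independent signs $\epsilon_i$, condition on the $Q_i$, and treat each of the at most $K$ row positions separately. Let $v^{(i)}$ be the row of $Q_i$ in a given position, or zero if there is none. Put $\|\vartheta\|_*=\max_i|v^{(i)\top}\vartheta|$. On $\mathcal T$ this seminorm is at most $D=C\sqrt{m'+d}$. We claim that the covering numbers satisfy
\begin{equation}\label{eq:entropy}
\log\mathcal N(\mathcal T,\|\cdot\|_*,\eta)\le CD^2\log^2n/\eta^2,\qquad0<\eta\le D .
\end{equation}
By (G1), covering the component $u$ contributes at most $Cm'\log n/\eta^2$.

For the component $\theta$, take $h=\lceil C'D^2\log n/\eta^2\rceil$ with $C'$ large, and first suppose $h<2s$. Since $\sum_k\|\theta_k\|\le\sqrt{2s}$, we can define a random vector as follows. With probability $\|\theta_k\|/\sqrt{2s}$ it equals $\sqrt{2s}\,\theta_k/\|\theta_k\|$ on block $k$ and zero elsewhere. With the remaining probability it is zero. The average $\theta'$ of $h$ independent copies has mean $\theta$, and
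\[
\E\|\theta'-\theta\|_*\le CD\sqrt{\log n/h},\qquad\E\|\theta'\|^2\le1+2s/h .
\]
The first bound is Hoeffding's maximal inequality. By Markov's inequality, some realization has at most $h$ nonzero blocks, $\|\theta'-\theta\|_*\le\eta/8$, and $\|\theta'\|^2\le12s/h$. If $h\ge2s$, the same statements hold after replacing $h$ by $2s$ and taking $\theta'=\theta$.

There are at most $(p+1)^h$ possible supports of $\theta'$. On each, (G1) covers the ball of squared radius $12s/h$ at scale $\eta/8$ with log-cardinality at most
\[
C(s/h)(hq\log n)/\eta^2=Cd\log n/\eta^2 .
\]
Since $p\le n$, this proves \eqref{eq:entropy}. Moving the centers into $\mathcal T$ at most doubles the radius.

Let $Y^2=\sup_{\mathcal T}\sum_i\|Q_i\vartheta\|^2$. The increments of the process $\sum_i\epsilon_i(v^{(i)\top}\vartheta)^2$ are sub-Gaussian at scale $2Y\|\vartheta-\vartheta'\|_*$. They are also bounded by $2\sqrt nY\|\vartheta-\vartheta'\|_*$. Dudley's chaining bound, stopped at $\eta=D/\sqrt n$, therefore bounds the expected absolute supremum by
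\[
CY\Big(D+\int_{D/\sqrt n}^D\frac{D\log n}\eta\,d\eta\Big)\le CYD\log^2n .
\]
Let $E_0$ be the expectation in the lemma. Because $\E Y^2\le n(E_0+C)$, we obtain $E_0\le C\sqrt{LD^2/n}\,\sqrt{E_0+C}$. As $LD^2=o(n)$, the result follows.
\end{proof}

\begin{lemma}[Design bounds]\label{lem:2}
Under Assumptions~\ref{a:1}--\ref{a:5}, the following bounds hold uniformly over $|B|\le2s$ and $A\in\cA$.
\begin{itemize}
\item[(i)] $\E\max_B\|Z_B\|^2\le Cn$, $\|PZ_B\|^2\lesssim_pL(p+d)$, and
\[
\|(\hat G-G)_{BB}\|+\|(Z^\top RZ/n-\Psi)_{BB}\|\lesssim_p\rho .
\]
\item[(ii)] $\E\max_B\|Z_B^\top W\|_F^2\le Cmd$ and $\|Z_B^\top W\|^2\lesssim_pL(m+d)$.
\item[(iii)] The largest squared row norm of $MZ_B$ is $\lesssim_pd$.
\item[(iv)] $\|W^\top\mathbf r\|^2\lesssim_pmb^2$ and $\|Z_B^\top M\mathbf r\|/n\lesssim_p\rho b$.
\item[(v)] $\|W^\top Z\delta_A\|^2\lesssim_pmHa_A^2$.
\end{itemize}
\end{lemma}

\begin{proof}
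Apply Lemma~\ref{lem:1} with $m'=0$, first to $Q_i=Z_{(i)}$ and then to $Q_i=R_i^{1/2}Z_{(i)}$. Assumption~\ref{a:3} gives $\|R_i\|\le C$. The deviations of $Z^\top Z/n$ and $Z^\top RZ/n$ from their means, maximized over $B$, therefore have expectation at most $C\sqrt{Ld/n}$.

Next take $Q_i=[\sqrt nW_i,Z_{(i)}]$ and subtract the centered quadratic forms at $(u,\theta)$ and $(u,-\theta)$. Since $\E Z=0$, the difference is $4u^\top W^\top Z\theta/\sqrt n$. This gives the second bound in (ii). Replacing $W$ by an orthonormal basis of the column space of $\bar X$ gives the bound on $PZ_B$. As $\hat G=Z^\top Z/n-Z^\top PZ/n$, part (i) follows.

For the first bound in (ii), use \eqref{eq:sym} with $\xi_{iB}=\operatorname{vec}(Z_{(i)B}^\top W_i)$. We have $\|\Xi_B\|_F^2\le Cmd$. If $\|\Theta\|_F=1$, then
\[
\sum_i\{\tr(\Theta^\top Z_{(i)B}^\top W_i)\}^2\le\frac{Cm}n\|Z_B\Theta\|_F^2\le\frac{Cm}n\|Z_B\|^2 .
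\]
Thus $\E\max_B\|\Xi_B\|^2\le Cm$. The logarithm of the number of sets $B$ is $o(d)$, which proves (ii).

A row of $PZ_k$ is $(Z_k^\top v)^\top$ for a column $v$ of $P$, and $\|v\|^2\le Cp/n$. It is a sum of independent centered vectors whose squared norms add up to at most $Cqp/n$. By \eqref{eq:sym}, its squared norm, maximized over $v$ and $k$, is $O_p(qp\log n/n)=o_p(q)$. Summing over $k\in B$ and adding the rows of $Z_B$ proves (iii).

Independence across subjects gives $\E\|W^\top\mathbf r\|^2\le C(m/n)\E\|\mathbf r\|^2\le Cmb^2$. In the same way, $\E\|P\mathbf r\|^2\le Cpb^2$. The subject contributions to $Z_k^\top\mathbf r$ are centered, and their squared norms add up to at most $Cq\|\mathbf r\|^2$. So \eqref{eq:sym} gives $\E\max_k\|Z_k^\top\mathbf r\|^2\le Cqnb^2\log n$. Hence
\[
\frac{\|Z_B^\top M\mathbf r\|}n\lesssim_pb\sqrt{\frac{d\log n}n}+\frac{b\sqrt{L(p+d)p}}n\le C\rho b,
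\]
which proves (iv).

For (v), apply \eqref{eq:sym} to $\xi_{iA}=W_i^\top Z_{(i)}\delta_A/\|\delta_A\|$, over those $A\in\cA$ with $\delta_A\ne0$. Both squared norms of $\Xi_A$ are at most $Cm\|Z_{A\cup S}\|^2/n$. Now use (i) and \eqref{eq:delta}.
\end{proof}

\begin{lemma}[The oracle statistic]\label{lem:3}
Under Assumptions~\ref{a:1}, \ref{a:3}, and~\ref{a:4}, uniformly in $l$, we have $c\le\sigma_l\le C$, $T_l^{or}\xrightarrow{d}N(0,1)$, and $\sqrt n\,\se_l^{or}-\sigma_l=o_p(1)$.
\end{lemma}

\begin{proof}
We have $\|w^{(l)}\|^2=e_l^\top\bar\Sigma^{-1}e_l\in[K^{-1},K]$, which bounds $\sigma_l$. Since $Pw^{(l)}=w^{(l)}$, each squared entry of $w^{(l)}$ is at most $Cp/n$. Therefore $\sum_i\E(w_i^{(l)\top}\varepsilon_i)^4\le Cp/n\to0$. Lyapunov's theorem and Chebyshev's inequality give the remaining claims.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:1}}

\begin{proof}
By Lemma~\ref{lem:2}(i), with probability tending to one the eigenvalues of every $\hat G_{AA}$ lie in $[1/(2K),2K]$. Work on this event. Put $\Lambda=d$ in case (a) and $\Lambda=L(m+d)$ in case (b), so that $\|Z_B^\top W\|^2\lesssim_p\Lambda$ in both cases. Define $\hat G_A^-$ in the same way as $G_A^-$, and set
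\[
F_A=MZ\hat G_A^-Z^\top W/n .
\]
By partitioned regression, $\sqrt n\,\hat\mu_J(A)=(W-F_A)^\top y$, with $F_A^\top\bar X=0$ and $(W-F_A)^\top Z_A=0$. Since $\theta^*-\delta_A$ is supported on $A$,
\begin{equation}\label{eq:decomp}
\sqrt n\{\hat\mu_J(A)-\hat\mu_J^{or}\}=-F_A^\top\varepsilon+W^\top f_A-F_A^\top f_A,\qquad f_A=Z\delta_A+\mathbf r .
\end{equation}

We have $F_A^\top F_A=W^\top Z\hat G_A^-Z^\top W/n$. Lemma~\ref{lem:2}(ii) gives $\|F_A\|_F^2\lesssim_pmd/n$ and $\|F_A\|^2\lesssim_p\Lambda/n$. Applying \eqref{eq:max} conditionally on $t$,
\begin{equation}\label{eq:noise}
\|F_A^\top\varepsilon\|^2\lesssim_p(md+H\Lambda)/n .
\end{equation}
Parts (ii), (iv), and (v) of Lemma~\ref{lem:2} give
\begin{equation}\label{eq:mis1}
\|W^\top f_A\|^2\lesssim_p\min(mH,\Lambda)a_A^2+mb^2 .
\end{equation}
By \eqref{eq:delta},
\[
F_A^\top f_A=W^\top Z_A\hat G_{AA}^{-1}\big[\{(\hat G-G)\delta_A\}_A+Z_A^\top M\mathbf r/n\big].
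\]
Parts (i) and (iv), with $B=A\cup S$, then yield
\begin{equation}\label{eq:mis2}
\|F_A^\top f_A\|^2\lesssim_p\Lambda\rho^2(a_A^2+b^2).
\end{equation}
Equations \eqref{eq:decomp}--\eqref{eq:mis2}, with $H=o(d)$ and $\rho\to0$, prove both bounds on the estimates.

For the standard errors, let $M_A$ project onto the orthogonal complement of the columns of $D_A$. Then $\hat\varepsilon_A=M_A\varepsilon+M_Af_A$ and $\|f_A\|^2\lesssim_pn(a_A^2+b^2)$. By \eqref{eq:max}, $\|(I-M_A)\varepsilon\|^2\lesssim_pp+d+H$. The quantity $\sqrt n\,\se_l(A)$ is the Euclidean norm, over subjects, of the $l$th coordinate of $(W_i-F_{A,i})^\top\hat\varepsilon_{A,i}$. The triangle inequality gives
\begin{equation}\label{eq:sesplit}
n\sum_{l\in J}\{\se_l(A)-\se_l^{or}\}^2\le2\sum_i\|W_i^\top(\hat\varepsilon_{A,i}-\varepsilon_i)\|^2+2\|\mathcal F_A\hat\varepsilon_A\|^2,
\end{equation}
where $\mathcal F_A$ is block diagonal with blocks $F_{A,i}^\top$. The first sum is at most
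\[
C(m/n)\|\hat\varepsilon_A-\varepsilon\|^2\lesssim_pm\{(p+d)/n+a_A^2+b^2\}.
\]
For the second term, $\|\mathcal F_A\|_F^2=\|F_A\|_F^2\lesssim_pmd/n$. Lemma~\ref{lem:2}(iii) and the bounded cluster size give $\|\mathcal F_A\|^2\lesssim_pd\Lambda/n^2$. Apply \eqref{eq:max} to $\mathcal F_AM_A\varepsilon$ and the operator norm bound to $\mathcal F_AM_Af_A$. This yields
\[
\|\mathcal F_A\hat\varepsilon_A\|^2\lesssim_p\frac{md}n+\frac dn\Big\{\frac{H\Lambda}n+\Lambda(a_A^2+b^2)\Big\}.
\]
Substitution in \eqref{eq:sesplit}, with $d/n\le\rho^2$, proves both bounds on the standard errors.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:1}}

\begin{proof}
The bounds in Theorem~\ref{thm:1}(a) hold simultaneously for all $A$, so they may be evaluated at $\hat A$. Both right-hand sides are then $o_p(1)$. Apply Lemma~\ref{lem:3}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:2}}

\begin{proof}
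Here $W=w$ and $\max_{i,j}w_{ij}^2\le K/n$. Put $\xi_i=Z_{(i)}^\top w_i$ and $\zeta=\sum_i\xi_i$. The $\xi_i$ are independent and centered, $V=\E\zeta\zeta^\top$, and
\begin{equation}\label{eq:xi}
\|\xi_{i,B}\|^2\le\frac{Cd}n,\qquad
\sum_i(\theta^\top\xi_i)^2\le\frac Cn\|Z\theta\|^2,\qquad
\E\max_B\|\zeta_B\|^2\le Cd .
\end{equation}
The last bound is Lemma~\ref{lem:2}(ii). The second implies $\|V\|\le C$, and also $\|\Psi\|\le C$. Hence $\operatorname{Var}(\mathbb G_A)\le Cd/n$ and $\Delta_n\le C\sqrt{Hd/n}$. Note that $H^2=o(Hd)=o(n)$.

\emph{Step 1: linearization.}
Let $c_A=-ZG_A^-\zeta/n\in\R^n$, so that $\|c_A\|^2\lesssim_pd/n$. We have
\[
F_A+c_A=\{MZ(\hat G_A^--G_A^-)\zeta-PZG_A^-\zeta\}/n .
\]
Lemma~\ref{lem:2}(i) shows that $\max_A\|F_A+c_A\|^2=o_p(d/n)$. By \eqref{eq:max} and $Hd=O(n)$, it follows that $\max_A|(F_A+c_A)^\top\varepsilon|=o_p(1)$. Together with \eqref{eq:decomp}, \eqref{eq:mis1}, and \eqref{eq:mis2}, this gives
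\begin{equation}\label{eq:lin}
\max_{A\in\cA}\big|\sqrt n\{\hat\mu_l(A)-\mu_l\}-w^\top\varepsilon-c_A^\top\varepsilon\big|=o_p(1).
\end{equation}

\emph{Step 2: the conditional covariances are nearly deterministic.}
For $A,A'\in\cA$, put $Q=G_A^-\Psi G_{A'}^-$. There are at most $e^{2H}$ such matrices. Each has bounded operator norm and is supported on at most $2s$ blocks. By Lemma~\ref{lem:2}(i) and \eqref{eq:xi}, uniformly in $A$ and $A'$,
\[
c_A^\top Rc_{A'}=\zeta^\top Q\zeta/n+o_p(d/n).
\]
Also $\E\zeta^\top Q\zeta/n=\tr(QV)/n=\operatorname{Cov}(\mathbb G_A,\mathbb G_{A'})$.

The diagonal terms of $\zeta^\top Q\zeta$ satisfy $|\xi_i^\top Q\xi_i|\le Cd/n$. By \eqref{eq:sym},
\[
\max_Q\Big|\sum_i\xi_i^\top Q\xi_i-\tr(QV)\Big|=O_p(d\sqrt{H/n}).
\]
For the other terms, let $\zeta'=\sum_i\xi_i'$ be an independent copy of $\zeta$. Then
\begin{equation}\label{eq:decouple}
\E\max_Q\Big|\sum_{i\ne i'}\xi_i^\top Q\xi_{i'}\Big|\le4\,\E\max_Q|\zeta^\top Q\zeta'|\le C\sqrt{Hd}.
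\end{equation}
The first inequality is the usual decoupling argument (Vershynin, 2018, Section~6.1). Write the sum as four times the average of $\sum_{i\in I,\,i'\notin I}$ over uniformly random sets $I$. Replace $\xi_{i'}$ by $\xi_{i'}'$ for $i'\notin I$, and restore the missing terms by Jensen's inequality, since their conditional mean is zero. For the second inequality, apply \eqref{eq:sym} conditionally on $\zeta'$ to the scalars $\xi_i^\top Q\zeta'$. Their sum of squares is at most $Cn^{-1}\max_B\|Z_B\|^2\max_B\|\zeta_B'\|^2$, which has expectation at most $Cd$.

Since $H=o(d)$, we conclude that
\begin{equation}\label{eq:cov}
\max_{A,A'}\big|c_A^\top Rc_{A'}-\operatorname{Cov}(\mathbb G_A,\mathbb G_{A'})\big|=o_p(d/n).
\end{equation}

\emph{Step 3: no subject has a large coefficient.}
Fix $A,i,j$, condition on $t_i$, and put $\theta=G_A^-\{x_{ij}\otimes\phi(t_{ij})\}$. Then $\|\theta\|^2\le Cd$ and $c_{A,ij}=-\theta^\top\zeta/n$. Every term $\theta^\top\xi_{i'}$ is bounded by $Cd/\sqrt n$. The terms with $i'\ne i$ are conditionally independent and centered, with total variance at most $Cd$. Let $x=H+2\log n$, so that $dx=O(n)$. Bernstein's inequality gives
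\[
|\theta^\top\zeta|\le C(\sqrt{dx}+dx/\sqrt n)\le C\sqrt n
\]
with probability at least $1-2e^{-x}$. A union bound shows that, with probability tending to one,
\begin{equation}\label{eq:small}
\max_{A,i}\|c_{A,i}\|\le C/\sqrt n .
\end{equation}

\emph{Step 4: replacement by Gaussian errors.}
We use smooth-maximum interpolation as in Chernozhukov et al.\ (2013). Condition on $t$, assume \eqref{eq:small}, and put $v_*=\max_A\|c_A\|^2$. Let $\varepsilon_i^\circ\sim N(0,R_i)$ be independent of each other and of $\varepsilon$. Set $\omega=(\sqrt n/H)^{1/3}\to\infty$ and $\kappa=H\omega$, so that $\kappa/\sqrt n\to0$. Define
\[
\mathcal S(e)=\frac1\kappa\log\sum_{A\in\cA}\exp(\kappa c_A^\top e),\qquad
\pi_A(e)=\exp\{\kappa c_A^\top e-\kappa\mathcal S(e)\}.
\]
Then $\sum_A\pi_A=1$ and $0\le\mathcal S(e)-\max_Ac_A^\top e\le1/\omega$. The third derivative of $\mathcal S$ in the block $e_i$ is $\kappa^2$ times the third central moment tensor of $c_{A,i}$ under $\pi$. Its norm is at most $C\kappa^2\sum_A\pi_A(e)\|c_{A,i}\|^3$. For large $N$, changing $e_i$ by a vector $h$ multiplies every $\pi_A$ by a factor between $e^{-\|h\|}$ and $e^{\|h\|}$.

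For $u\in(0,1)$, let $e(u)=\sqrt u\,\varepsilon+\sqrt{1-u}\,\varepsilon^\circ$, with derivative $\dot e(u)$. Then
\[
\frac d{du}\E\mathcal S\{e(u)\}=\sum_i\E\big[\dot e_i(u)^\top\nabla_i\mathcal S\{e(u)\}\big].
\]
Let $e^{(i)}$ be $e(u)$ with its $i$th block set to zero. It is independent of $(e_i,\dot e_i)$. Expand $\nabla_i\mathcal S$ about $e^{(i)}$. The terms of orders zero and one have mean zero, because $\E\dot e_i=0$ and $\E\dot e_ie_i^\top=R_i/2-R_i/2=0$. The expected absolute remainder is at most
\[
C\kappa^2\,\E\big(\|\dot e_i\|\|e_i\|^2e^{\|e_i\|}\big)\sum_A\|c_{A,i}\|^3\,\E\pi_A(e^{(i)}).
\]
The first expectation is at most $C\{u^{-1/2}+(1-u)^{-1/2}\}$ by Assumption~\ref{a:3}. Moreover,
\[
\E\pi_A\{e(u)\}\ge\E\pi_A(e^{(i)})\,\E e^{-\|e_i\|}\ge c\,\E\pi_A(e^{(i)}).
\]
The weights may therefore be replaced by $\E\pi_A\{e(u)\}$, which do not depend on $i$ and sum to one. Since $\sum_i\|c_{A,i}\|^3\le Cv_*/\sqrt n$, summation over $i$ and integration over $u$ give
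\[
\Big|\E\max_Ac_A^\top\varepsilon-\E\max_Ac_A^\top\varepsilon^\circ\Big|\le\frac1\omega+\frac{C\kappa^2v_*}{\sqrt n}=\frac{1+CHv_*}\omega .
\]
This is $o_p(1)$, since $Hv_*=O_p(1)$. Combining it with \eqref{eq:cov} and (G3) yields
\begin{equation}\label{eq:mean}
\E\Big(\max_Ac_A^\top\varepsilon\,\Big|\,t\Big)=\sigma_l\Delta_n+o_p(1).
\end{equation}

\emph{Step 5: concentration.}
Let $A^*$ attain the maximum. Replacing $\varepsilon_i$ by a conditionally independent copy $\varepsilon_i'$ lowers the maximum by at most $|c_{A^*,i}^\top(\varepsilon_i-\varepsilon_i')|$. The Efron--Stein inequality gives
\[
\operatorname{Var}\Big(\max_Ac_A^\top\varepsilon\,\Big|\,t\Big)\le v_*\,\E\Big(\max_i\|\varepsilon_i-\varepsilon_i'\|^2\,\Big|\,t\Big)\le Cv_*\log n=o_p(1).
\]
By \eqref{eq:mean}, $\max_Ac_A^\top\varepsilon=\sigma_l\Delta_n+o_p(1)$. The same argument applied to $-\varepsilon$ gives $\min_Ac_A^\top\varepsilon=-\sigma_l\Delta_n+o_p(1)$.

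Theorem~\ref{thm:1}(a) and Lemma~\ref{lem:3} give $\max_A|\sqrt n\,\se_l(A)-\sigma_l|=o_p(1)$. With \eqref{eq:lin}, this proves \eqref{eq:ends}. Hence $\max_A|T_l(A)|=|T_l^{or}|+\Delta_n+o_p(1)$. The infimum in \eqref{eq:cover} equals $\Pr\{\max_A|T_l(A)|\le c\}$. The half-normal distribution function is continuous, so \eqref{eq:cover} holds uniformly in $c$.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:2}}

\begin{proof}
Every $A\in\cA$ has $a_A=0$, so $\max_A\mathcal E_A\to0$ for $\cA$ and for each of its subfamilies. If $\tau_n\to0$, then $Hd=o(n)$, and Theorem~\ref{thm:2} gives limiting coverage $1-\alpha$.

For the converse, put $s'=s-|S|\ge s/2$ and $h=\lfloor(p-|S|)/s'\rfloor$, so that $h+1\ge\max(2,p/s)$. Take $s'$ disjoint groups of $h$ indices outside $S$. Adding to $S$ one index or none from each group identifies words of length $s'$ over $h+1$ letters with members of $\cA$. By the Chernoff bound, a uniformly random word agrees with a given word in at least $3s'/4$ positions with probability at most $\exp\{-cs'\log(h+1)\}$. A maximal packing therefore contains at least $\exp\{c_0s\log(ep/s)\}$ models whose pairwise symmetric differences have size at least $s/8$. Here $c_0>0$ is an absolute constant.

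We have $\Psi\succeq K^{-2}I$. On the blocks in $A\setminus A'$, the diagonal entries of $G_A^-$ are at least $K^{-1}$, while those of $G_{A'}^-$ vanish. By \eqref{eq:nondeg}, distinct members of the packing satisfy
\[
\E(\mathbb G_A-\mathbb G_{A'})^2\ge\frac cn\|G_A^--G_{A'}^-\|_F^2\ge\frac{cq\,|A\triangle A'|}n\ge\frac{cd}n .
\]

Suppose $\tau_n\ge\tau>0$ along a subsequence. Then $s\log(ep/s)\ge\tau n/d$, so the packing has a subfamily with $\lfloor\exp(c_0\tau n/d)\rfloor$ members. This number tends to infinity, and the subfamily satisfies $Hd=O(n)$. By (G2), its value of $\Delta_n$ is eventually at least $c_1\sqrt\tau$, where $c_1>0$ does not depend on $\tau$. Theorem~\ref{thm:2}, applied to the subfamily, shows that the worst-case coverage along the subsequence is at most
\[
\{2\Phi(z-c_1\sqrt\tau)-1\}_++o(1).
\]
The leading term is smaller than $1-\alpha$. If $\tau_n\to\infty$, choose $\tau>(z/c_1)^2$, which makes it zero.
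\end{proof}

\subsection*{Proof of Theorem~\ref{thm:3}}

\begin{proof}
The conditions give $\mathcal B_{\hat A}/|J|=o_p(1)$. Draw an index $l$ uniformly from $J$, independently of the data and the rule. Theorem~\ref{thm:1}(b) and Markov's inequality, applied conditionally on the data and $\hat A$, give
\[
\sqrt n\{\hat\mu_l(\hat A)-\hat\mu_l^{or}\}=o_p(1),\qquad\sqrt n\{\se_l(\hat A)-\se_l^{or}\}=o_p(1).
\]
Lemma~\ref{lem:3} is uniform in $l$. Thus, for every $\eta>0$,
\[
\frac1{|J|}\sum_{l\in J}\Pr\{|T_l(\hat A)-T_l^{or}|>\eta\}\to0 .
\]
The $l$th term of \eqref{eq:avg} is at most the $l$th probability here plus $C\eta+o(1)$, uniformly in $l$. Letting $\eta\downarrow0$ proves \eqref{eq:avg}.

If $J=\{1,\dots,p\}$, then $H\le1+p\log2\le2p$, so $LHd/(np)\le2Ld/n\to0$. The quantity in Assumption~\ref{a:5} is at most $\max_{i,j}K^2\|\bar x_{ij}\|^2/p\le2K^4$.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:3}}

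\begin{proof}
We bound $|\hat S|$ and $a_{\hat S}$ by the standard group-Lasso argument (Lounici et al., 2011). Let $s=\min(p,\lceil C_1s_0\rceil)$, with $C_1>1$ chosen below. Assumption~\ref{a:4} holds in both (a) and (b), and $b^2\le Cs_0q/n$. Use Lemma~\ref{lem:2}(i), inequality \eqref{eq:max}, and $A_n\to\infty$. With probability tending to one,
\[
\max_B\|(\hat G-G)_{BB}\|\le\frac1{100K},\qquad
\max_k\frac{\|Z_k^\top M\varepsilon\|}n\le\frac{\lambda_1}4,\qquad
\frac{\|\mathbf r\|^2}n\le s_0\lambda_1^2 .
\]
Work on this event. Put $v=\hat\theta-\theta^*$ and $\|v\|_{2,1}=\sum_k\|v_k\|$. Profile out $\gamma$ in \eqref{eq:tv} and compare the criterion at $\hat\theta$ and $\theta^*$. The condition on $\lambda_2$ and the inequality $\mathbf r^\top MZv/n\le\|\mathbf r\|^2/n+v^\top\hat Gv/4$ give
\begin{equation}\label{eq:basic}
\tfrac14v^\top\hat Gv+\tfrac12\lambda_1\|v\|_{2,1}\le s_0\lambda_1^2+2\lambda_1\sqrt{s_0}\,\|v\| .
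\end{equation}
Order the blocks of $v$ by decreasing norm and divide them into consecutive groups of $s_0$. The Euclidean norms of the groups add up to at most $\|v\|+\|v\|_{2,1}/\sqrt{s_0}$. By \eqref{eq:basic}, this is at most $5\|v\|+2\sqrt{s_0}\lambda_1$. Applying the bound on $\hat G-G$ to each pair of groups gives
\[
v^\top\hat Gv\ge\frac{\|v\|^2}K-\frac{(5\|v\|+2\sqrt{s_0}\lambda_1)^2}{100K}\ge\frac{\|v\|^2}{2K}-s_0\lambda_1^2 .
\]
With \eqref{eq:basic}, this yields $\|v\|^2+v^\top\hat Gv\le Cs_0\lambda_1^2$, where $C$ depends only on $K$.

For $k\in\hat S$, take the inner product of the stationarity equation with $\hat\theta_k/\|\hat\theta_k\|$. Since $\Omega\succeq0$, we obtain $\|Z_k^\top M(y-Z\hat\theta)\|/n\ge\lambda_1$. Hence every $B\subset\hat S$ with $|B|\le2s$ satisfies
\[
|B|(3\lambda_1/4)^2\le\|Z_B^\top M(\mathbf r-Zv)\|^2/n^2\le2K\|M(\mathbf r-Zv)\|^2/n\le Cs_0\lambda_1^2 .
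\]
So $|B|\le C_2s_0$, where $C_2$ depends only on $K$. Choose $C_1>C_2+K$. If $|\hat S|>s$, a subset $B$ of size $s$ would violate this bound. Therefore $|\hat S|\le C_2s_0$ and $|\hat A|\le s$. Since $\hat\theta$ vanishes outside $\hat A$,
\[
a_{\hat A}^2+b^2\le\|v\|^2+b^2\le Cd\log n/n .
\]

Let $\cA$ contain all sets of size at most $s$. Then $\hat A\in\cA$ with probability tending to one, and $H\le Cs\log n$. In case (a), put $u_n=s^2q/n$. Since $q^3\le Cn$ and $p^2q\le n^2$,
\[
\frac{Hd}n+\mathcal E_{\hat A}\le C\Big(u_n\log^2n+\frac{d^3\log^5n}{n^2}+\frac{d^2p^2\log^9n}{n^3}\Big)
\le C\big(u_n\log^9n+u_n^{3/2}\log^5n\big)\to0 .
\]
Corollary~\ref{cor:1} applies. In case (b), the bound on $a_{\hat A}^2+b^2$ gives \eqref{eq:avgcond} with $|J|=p$, and Theorem~\ref{thm:3} applies.
\end{proof}

\end{document}
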